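# One Logarithm Apart: The Exact Rate at Which BART Reaches Its Gaussian Process Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** McCartan and Huang (2026) proved that a BART prior with $T$ symmetric trees converges to a Gaussian process, and proposed approximating this limit by random tree features, whose trees are frozen. We find the exact accuracy of both approximations in the quadratic Wasserstein distance on $L^2([0,1]^p)$, for every fixed $p\ge2$. We treat symmetric priors whose depth is light-tailed and can reach $p$, and the original branching prior with continuous cutpoints. The BART prior converges at the exact rate $T^{-1/2}(\log T)^{p-3/2}$, and no distribution on forests with $O(T)$ leaves converges faster. Random tree features converge, in root mean square, at the exact rate $T^{-1/2}(\log T)^{p-1/2}$. In Gaussian regression with the truth drawn from the limit, the BART posterior with bounded depth attains the optimal in-sample rate using order $\sqrt n(\log n)^{p-2}$ trees. This order is necessary, and features chosen without the responses must be more numerous by a factor of order $\log n$.

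***Keywords*** BART • Gaussian process • random features • Wasserstein distance

## 1 Introduction

Bayesian Additive Regression Trees (BART; Chipman et al., 2010) place a prior on a regression function by adding $T$ independent random trees. As $T$ grows, the sum becomes Gaussian. McCartan and Huang (2026) proved this as a functional limit theorem for symmetric trees. They also showed that ridge regression on trees drawn once from the prior is minimax optimal over the limit's reproducing kernel Hilbert space (RKHS), and argued that learning the trees matters little when $T$ is large.

Their limit theorem has no rate, and their tree counts are only sufficient conditions. This leaves open how close $T$ trees can come to the Gaussian process, and how much is lost by freezing them.

We answer both questions up to constants. The BART prior, with no modification, approximates its limit at the best rate available to any forest of its size. It also beats every linear space of comparable dimension, including the Karhunen–Loève truncation. The reason is that $T$ trees have only $O(T)$ leaf values, but their cutpoints carry order $T\log T$ bits. When $p\ge2$, independent cutpoints put a constant fraction of those bits to use.

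### 1.1 Contributions

Fix $p\ge2$ and one of the priors defined in Section 2. Sections 3 and 4 establish the following Wasserstein distances to the limit.

| Approximation | Distance |
|---|---|
| BART prior with $T$ trees | $\asymp T^{-1/2}(\log T)^{p-3/2}$ |
| Any law on forests with $O(T)$ leaves | $\gtrsim T^{-1/2}(\log T)^{p-3/2}$ |
| Any law on the span of $O(T)$ fixed features | $\gtrsim T^{-1/2}(\log T)^{p-1}$ |
| Random tree features with $T$ trees (root mean square) | $\asymp T^{-1/2}(\log T)^{p-1/2}$ |

The main work is the upper bound in the first row. It requires a Gaussian approximation in order $T\log T$ dimensions from only $T$ summands.

Section 5 turns to regression. For a truth drawn from the limit, Gaussian noise and bounded depth, the BART posterior reaches the optimal in-sample rate with the smallest possible order of trees. Frozen trees need at least a factor of order $\log n$ more. We also show that no method of choosing bounded-depth trees can lower McCartan and Huang's count for minimax regression by more than a factor of order $(\log n)^2$.

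### 1.2 Related Work

Linero (2017) noted the Gaussian limit of BART, and Petrillo (2024) computed its covariance for the branching prior. From McCartan and Huang (2026) we use the identification of the RKHS.

The closest method is that of Zhai (2018), who proves a Wasserstein central limit theorem by replacing one summand at a time, using Talagrand's inequality and a $\chi^2$ bound. We adopt this scheme. For isotropic summands in dimension $N$, his bound and the general bounds of Bonis (2020) and Eldan et al. (2020) are at best of order $N/\sqrt T$. This improves on the trivial $\sqrt N$ only when $N\lesssim T$. Eldan et al. (2021) and Klukowski (2022) give upper bounds in our metric for wide neural networks.

Our second-moment calculation resembles those for multiplicative chaos (Kahane, 1985) and sparse regression (Reeves et al., 2019). We replace the trees with the smallest leaves first, which recalls the Gaussian approximation of small Lévy jumps (Asmussen and Rosiński, 2001).

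The lower bound for arbitrary forests is a counting argument of a standard kind (see Dinh Dũng, 2001). In one dimension, free knots do not improve the order of approximation of Brownian motion (Creutzig et al., 2007). The extra freedom in two dimensions is visible in the count of binary nets (Bilyk and Feldheim, 2017). Related box geometry appears in recent work on small balls of the Brownian sheet (Bilyk et al., 2026; Wengiel, 2026) and on discrepancy for general measures (Ullrich, 2026). We do not use those results.

## 2 Setup

Throughout, $p\ge2$ is fixed and $\|\cdot\|$ is the norm of $L^2([0,1]^p)$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $p$, the tree prior and the design density. For random functions $F,F'$,
$$W(F,F')=\inf\,(\mathbb E\|F-F'\|^2)^{1/2},$$
where the infimum is over couplings of their laws.

### 2.1 Decision trees

A tree structure $\omega$ partitions the cube into boxes $R\in\omega$, its leaves. Let $D$ be its number of decision rules. We call a tree prior *admissible* if it has one of two forms.

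**(S) Symmetric trees.** Each of the $D$ levels uses a single rule, as in McCartan and Huang (2026). The split variables are independent with full support on $\{1,\dots,p\}$. The cutpoints are independent with a continuous, strictly positive density on $[0,1]$. We require $\mathbb P(D\ge p)>0$ and $\mathbb Ee^{aD}<\infty$ for every $a$. Their Poisson prior qualifies.

**(B) Branching trees.** A node at depth $j$ splits with probability $\alpha_j<1$, where $\alpha_j>0$ for $j<p$ and $\alpha_j\to0$. The split variable is uniform, and the cutpoint is uniform on the corresponding side of the node. Chipman et al. (2010) use $\alpha_j=0.95(1+j)^{-2}$. A depth cap of at least $p$ is also allowed.

In both cases a tree has at most $2^D$ leaves. Under (B), there are at most $4^d$ shapes with $d$ rules, and fewer than $2^J$ rules have depth less than $J$. Hence $\mathbb P(D=d)\le4^d(\sup_{j\ge J}\alpha_j)^{d-2^J}$ for $d>2^J$, so $D$ again has all exponential moments.

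### 2.2 BART

A tree function is $h=\sum_{R\in\omega}\mu_R\mathbf 1_R$, with independent $\mu_R\sim\mathcal N(0,1)$. Another fixed leaf variance would change only constants. With independent copies $h_j$, the BART function is
$$g_T=T^{-1/2}\sum_{j=1}^Th_j .$$
Given $\omega$, a tree has covariance operator $\Sigma_\omega=\sum_{R\in\omega}\mathbf 1_R\otimes\mathbf 1_R$, which has trace one. The limit $G$ is the centered Gaussian process with covariance $\Sigma=\mathbb E\Sigma_\omega$.

Let $\mathcal B_m$ be the set of linear combinations of at most $m$ indicators of axis-parallel boxes. It contains every forest with at most $m$ leaves in total. Let $S_1=\bigotimes_{i=1}^pH^1([0,1])$ be the Sobolev space with dominating mixed derivatives.

## 3 BART converges at the best possible rate

**Theorem 1.** *For $p\ge2$, an admissible prior and all sufficiently large $T$,*
$$W(g_T,G)\asymp T^{-1/2}(\log T)^{p-3/2}.$$

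The lower bound holds even for a forest chosen after seeing the whole sample path.

**Theorem 2.** *For $p\ge2$ and an admissible prior, there is $c>0$ such that, with probability tending to one as $m\to\infty$,*
$$\inf_{g\in\mathcal B_m}\|G-g\|\ge c\,m^{-1/2}(\log m)^{p-3/2}.$$

Thus dependent trees, optimized splits and non-Gaussian leaves can improve only the constant in Theorem 1.

*Proof sketch for the upper bound.* Expand each tree in tensor wavelets, and keep those whose support has volume of order at least $2^{-\ell}$. There are about $2^\ell\ell^{p-1}$ of them, and the discarded variance is about $2^{-\ell}\ell^{p-1}$.

Suppose that a constant fraction of the trees has already been replaced by Gaussians. The cost of replacing one more is then controlled by an exponential moment of the inner product of two independent whitened trees. Each further binary digit on which their cutpoints agree halves the probability and adds at most order $2^\ell\ell^{p-2}/T$ to the inner product. We can therefore take $2^\ell\asymp T/(\log T)^{p-2}$, which gives the stated rate.

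To start the replacement, we work in geometrically growing groups. Arbitrary groups would each contribute a comparable error, losing a logarithm. We instead order the trees by the size of their leaf values, smallest first, so that the errors form a geometric series. Appendix A gives the full proof.

## 4 The cost of freezing the trees

Random tree features draw $\omega_1,\dots,\omega_T$ once and never update them. The resulting prior is the conditional law of $g_T$ given the structures, namely $\mathcal N(0,\hat\Sigma)$ with $\hat\Sigma=T^{-1}\sum_j\Sigma_{\omega_j}$. Write $\hat W_T$ for its Wasserstein distance from $G$.

**Theorem 3.** *For $p\ge2$, an admissible prior and all sufficiently large $T$,*
$$(\mathbb E\hat W_T^2)^{1/2}\asymp T^{-1/2}(\log T)^{p-1/2}.$$
*Moreover, every random function $F$ with values in a fixed linear space of dimension $m\ge2$ satisfies $W(F,G)\gtrsim m^{-1/2}(\log m)^{p-1}$.*

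To reach accuracy $\varepsilon$, BART therefore needs order $\varepsilon^{-2}\log^{2p-3}(1/\varepsilon)$ trees, while random tree features need order $\varepsilon^{-2}\log^{2p-1}(1/\varepsilon)$. McCartan and Huang suggest choosing the frozen trees by quasi-Monte Carlo. With a bounded average number of leaves, any such scheme can recover at most one of these two logarithms.

## 5 Consequences for regression

Suppose $Y_i=g_0(X_i)+\epsilon_i$ for $i\le n$. The $X_i$ are i.i.d. with a density bounded above and away from zero. The errors are i.i.d. $\mathcal N(0,1)$ and independent of the design, and the likelihood uses this known variance. Write $\|f\|_n^2=n^{-1}\sum_if(X_i)^2$ and
$$\varepsilon_n^2=n^{-1/2}(\log n)^{p-1}.$$

**Theorem 4.** *Let $p\ge2$, let the prior be admissible, and let $g_0$ be a draw of $G$ independent of the design and errors. The following hold for large $n$.*

1. *Every estimator satisfies $\mathbb E\|\hat g-g_0\|_n^2\gtrsim\varepsilon_n^2$.*
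2. *If the depth is bounded and $T_n\asymp\sqrt n(\log n)^{p-2}$, a draw $\tilde g$ from the full BART posterior satisfies $\mathbb E\|\tilde g-g_0\|_n^2\lesssim\varepsilon_n^2$.*
3. *If an estimator, possibly randomized, takes values in $\mathcal B_{m_n}$ and has risk $O(\varepsilon_n^2)$, then $m_n\gtrsim\sqrt n(\log n)^{p-2}$.*
4. *If it instead lies in the span of $m_n$ features chosen without the responses, then risk $O(\varepsilon_n^2)$ requires $m_n\gtrsim\sqrt n(\log n)^{p-1}$.*

McCartan and Huang consider smoother truths, in a ball of $S_1$. They attain the minimax rate with order $n^{1/3}(\log n)^{2(p-1)/3+1}$ random trees of bounded depth. The next result limits any improvement of this count.

**Proposition 1.** *For $p\ge2$ and large $m$, some $g_0$ in the unit ball of $S_1$ satisfies $\inf_{g\in\mathcal B_m}\|g_0-g\|\gtrsim m^{-1}(\log m)^{p-2}$. Hence an estimator in $\mathcal B_{m_n}$ that attains the rate $n^{-1/3}(\log n)^{(p-1)/3}$ uniformly on this ball needs*
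$$m_n\gtrsim n^{1/3}(\log n)^{2(p-1)/3-1}.$$

We do not claim that this last count is attainable.

## 6 Discussion

At the level of powers of $T$, our results support the view that tree learning is dispensable for approximating the Gaussian limit. At the logarithmic level the two methods separate, and BART is optimal.

Our lower bounds also hold in the supremum norm, which dominates the $L^2$ norm, but we do not determine the exact rate there. We have not tracked the dependence of constants on $p$. Finally, Theorem 4 concerns the exact posterior. It would be useful to know whether an efficient algorithm can realize the same saving.

## Appendix A. Upper bound proofs

We use two standard properties of $W$. Adding the same independent random function to both arguments does not increase it, and $W^2$ is jointly convex under mixtures.

### A.1 Wavelet preliminaries

Take a sufficiently smooth orthonormal wavelet basis of $L^2[0,1]$ (Cohen et al., 1993), with the scaling functions as generation $0$. It has the following properties.

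- Generation $k$ has $\asymp2^k$ members, each bounded by $C2^{k/2}$.
- Their supports are intervals of length at most $C_02^{-k}$, with bounded overlap.
- They integrate to zero when $k\ge1$.
- If $P_k$ projects onto generation $k$, then $\|f\|_{H^1}^2\asymp\sum_k4^k\|P_kf\|^2$.

For $\mathbf k\in\mathbb N_0^p$, let $P_{\mathbf k}=\bigotimes_iP_{k_i}$ and call $|\mathbf k|=\sum_ik_i$ its *level*. Define
$$Q_l=\sum_{|\mathbf k|=l}P_{\mathbf k},\qquad Q_{\le\ell}=\sum_{l\le\ell}Q_l,\qquad\Lambda=\sum_l4^{-l}Q_l,\qquad a_l=2^{-l}(l+1)^{p-1}.$$
The rank of $Q_l$ is $N_l\asymp4^la_l$, and $\sum_{l>\ell}a_l\lesssim a_\ell$. The operator $\Lambda$ has finite trace, and its RKHS is $S_1$ with an equivalent norm.

The indicator of an interval has coefficients $O(2^{-k/2})$ in generation $k$. For $k\ge1$, a coefficient vanishes unless the wavelet's support contains an endpoint of the interval lying in $(0,1)$. So every box $R$ satisfies
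$$\|P_{\mathbf k}\mathbf 1_R\|^2\lesssim2^{-|\mathbf k|},\qquad\text{and hence}\qquad\operatorname{tr}(Q_l\Sigma_\omega)\lesssim2^Da_l.\tag{1}$$

Write $f_d=\mathbb P(D=d)$ and $\Sigma_d=\mathbb E[\Sigma_\omega\mid D=d]$.

**Lemma A.1.** *There is $d_0$ with $f_{d_0}>0$ and $\Sigma_{d_0}\succeq c\Lambda$, both as kernels and as operators. In particular, $\Sigma\succeq c'\Lambda$.*

*Proof.* It suffices that $S_1$ embed boundedly in the RKHS of $\Sigma_{d_0}$. Proposition 3.3 of McCartan and Huang (2026) states that a symmetric prior with $\mathbb P(D\ge p)>0$ and $\mathbb ED^p<\infty$ has RKHS norm-equivalent to $S_1$. Under (S), apply it to a constant depth $d_0\ge p$ with $f_{d_0}>0$.

Under (B), take $d_0=p$. For each sequence of left and right turns, with positive probability the tree is a single path that follows those turns and splits on variables $1,\dots,p$ in order. Its last leaf is an orthant with a uniform corner. Summing over the $2^p$ orientations shows that $\Sigma_p$ dominates a multiple of the kernel $\prod_i(1-|x_i-x_i'|)$. Each factor has RKHS $H^1$, with squared norm $\frac12\int(f')^2+\frac12(f(0)+f(1))^2$. ∎

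### A.2 The overlap of two trees

**Lemma A.2.** *Let $\omega,\omega'$ be independent structures conditioned to have $d$ and $d'$ rules. Put*
$$\kappa_l=\max_{R\in\omega,\,R'\in\omega'}2^{-l}\sum_{|\mathbf k|\le l}4^{|\mathbf k|}\,|\langle P_{\mathbf k}\mathbf 1_R,\mathbf 1_{R'}\rangle|.$$
*There are $c_0,C>0$ such that, for all $l\ge0$ and $q\in\{2,4\}$,*
$$\mathbb E\Big[\kappa_l^q\exp\Big(\frac{c_0\kappa_l}{(l+1)^{p-2}}\Big)\Big]\le C^{d+d'+1}a_l .$$

*Proof.* Condition on the tree shapes and split variables. There are at most $2^{d+d'}$ pairs of leaves, so it suffices to bound the quantity $\kappa$ belonging to one pair $R,R'$.

Let $s_i$ be the largest $k\ge1$ such that some cutpoint on variable $i$ along the path to $R$ lies within $C_02^{-k}$ of one along the path to $R'$. Set $s_i=0$ if there is no such $k$. The $s_i$ are independent. The inner product $\langle P_{\mathbf k}\mathbf 1_R,\mathbf 1_{R'}\rangle$ vanishes unless $\mathbf k\le\mathbf s$ coordinatewise, and it is $O(2^{-|\mathbf k|})$ by (1).

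Each cutpoint of $\omega$ has a density with $L^2$ norm at most $C2^d$. Under (S) this is immediate. Under (B) the density is $\mathbb E[\mathbf 1_I/|I|]$, where $I$ is the side being split. Its length is a product of at most $d$ independent uniforms, so the norm is at most $\mathbb E|I|^{-1/2}\le2^d$.

Independent variables with densities $\phi,\phi'$ lie within $\delta$ of each other with probability at most $2\delta\|\phi\|_2\|\phi'\|_2$. A union bound gives $\mathbb P(s_i\ge k)\le C^{d+d'+1}2^{-k}$. By independence, after enlarging $C$,
$$\mathbb P(|\mathbf s|=s)\le C^{d+d'+1}a_s.\tag{2}$$

Suppose $|\mathbf s|=s\ge j$. If $\mathbf k\le\mathbf s$ and $|\mathbf k|=j$, each $k_i$ has at most $\min(s-j+1,j+1)$ possible values, and $k_p$ is determined by the others. Therefore
$$\kappa\lesssim\sum_{j\le\min(l,s)}2^{j-l}(s-j+1)\min(s-j+1,l+1)^{p-2}.$$
This yields
$$\kappa\le C_12^{s-l}\quad(s\le l),\qquad\kappa\le C_1\min\{u^{p-1},u(l+1)^{p-2}\}\quad(s=l+u,\ u\ge1).$$
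Take $c_0=1/(2C_1)$. By (2), the expectation is at most $C^{d+d'+1}$ times
$$\sum_{s\le l}a_s2^{q(s-l)}+\sum_{u\ge1}a_{l+u}u^{q(p-1)}e^{u/2}.$$
Both sums are $O(a_l)$, since $q\ge2$, $a_{l+u}\le a_l2^{-u}(u+1)^{p-1}$ and $e^{1/2}<2$. ∎

### A.3 A dimension-free $\chi^2$ bound

**Lemma A.3.** *Let $x$ be a bounded symmetric random vector in $\mathbb R^N$ with covariance $V$. Let $x'$ be an independent copy and $K=\langle x,x'\rangle$, and assume $\mathbb EK^2\le1/16$. If $Y$ is the sum of $x$ and an independent $\mathcal N(0,I-V)$ vector, then*
$$\chi^2\big(Y\,\|\,\mathcal N(0,I)\big)\le C\,\mathbb E[K^4e^{|K|}]$$
*for an absolute constant $C$.*

*Proof.* We have $\|V\|_{HS}^2=\mathbb EK^2$, so $\|V\|_{op}\le1/4$. Let $z\sim\mathcal N(0,V)$ be independent of $x$, and set $y=x+iz$. For real $\xi$,
$$\mathbb Ee^{\xi\cdot Y-|\xi|^2/2}=\mathbb Ee^{\xi\cdot y}.$$
So the Hermite moments of $Y$ are the ordinary moments $\mathbb Ey^\alpha$.

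Let $y'=x'+iz'$ be an independent copy, and put $\Xi=\sum_jy_jy_j'$. Since $x$ is bounded and $\|V\|_{op}\le1/4$, the density ratio is square integrable and $\mathbb Ee^{|\Xi|}<\infty$. Parseval's identity gives
$$1+\chi^2=\sum_\alpha\frac{(\mathbb Ey^\alpha)^2}{\alpha!}=\mathbb Ee^\Xi.$$
The odd moments of $y$ vanish by symmetry, and $\mathbb Eyy^\top=V-V=0$. Thus $\mathbb E\Xi^q=0$ for $q=1,2,3$, and Taylor's theorem gives $\chi^2\le\mathbb E[|\Xi|^4e^{|\operatorname{Re}\Xi|}]$.

Write $\Xi=K-J+i\langle z,x'\rangle+i\langle x,z'\rangle$, with $J=\langle z,z'\rangle$. Then
$$\mathbb Ee^{\pm2J}=\det(I-4V^2)^{-1/2}\le(3/4)^{-1/2},\qquad\mathbb EJ^8\lesssim\|V\|_{HS}^8.$$
Given $x$, the term $\langle x,z'\rangle$ is Gaussian with variance $v(x)=\mathbb E[K^2\mid x]$, and similarly for $\langle z,x'\rangle$. Cauchy–Schwarz in $(z,z')$ now yields
$$\chi^2\lesssim\mathbb E\Big[\big(K^4+v(x)^2+v(x')^2+(\mathbb EK^2)^2\big)e^{|K|}\Big].$$
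The function $\Phi(u)=u^2e^{\sqrt u}$ is increasing and convex on $[0,\infty)$, and $a^2e^{\sqrt b}\le\Phi(a)+\Phi(b)$. By Jensen's inequality, each of the four terms is at most $2\mathbb E\Phi(K^2)$. ∎

### A.4 Replacing a group of trees

Given $D=d$, take the leaf values to be the first coordinates of a standard Gaussian vector in $\mathbb R^{2^d}$. Write that vector as $r\theta$, where $\theta$ is uniform on the sphere of radius $2^{d/2}$ and $r^2\sim\chi^2_{2^d}/2^d$ is independent of $\theta$. Then
$$h=rU,\qquad U=\sum_{R\in\omega}\theta_R\mathbf 1_R.$$
Given $D=d$ and $r$, the *normalized tree* $U$ has a symmetric law with covariance $\Sigma_d$, and $\sum_R|\theta_R|\le2^d$. Also $\mathbb E[r^2\mid D]=1$, $\mathbb E[r^4\mid D]\le3$, and every higher conditional moment is bounded uniformly in $D$.

**Lemma A.4.** *There is a constant $B\ge4$ with the following property. Take finitely many normalized trees $U_j$ with $d_j$ rules, Gaussians $G_j\sim\mathcal N(0,\Sigma_{d_j})$, and $Z\sim\mathcal N(0,\Lambda)$, all independent. For numbers $r_j\ge0$, put $w_j=(1+r_j^2)B^{d_j+1}$. Then for every $t\ge0$,*
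$$W\Big(\sqrt tZ+\sum_jr_jU_j,\ \sqrt tZ+\sum_jr_jG_j\Big)\lesssim\log^{p-3/2}(t+3)\Big(1+\frac{\sum_jw_j^2}{t+1}\Big).$$

*Proof.* Changing $t$ to $t+1$ alters the distance by at most $2(\operatorname{tr}\Lambda)^{1/2}$, so assume $t\ge1$. Put $L=\log(t+3)$.

*Truncation.* Let $\ell_j$ be the largest $\ell\ge0$ with
$$w_j2^\ell(\ell+1)^{p-2}\le t.\tag{3}$$
If $w_j>t$, set $\ell_j=-1$ and $Q_{\le-1}=0$. When $\ell_j\ge0$, maximality gives $a_{\ell_j}\lesssim w_jL^{2p-3}/t$. By (1),
$$\mathbb E\|(I-Q_{\le\ell_j})r_jU_j\|^2\lesssim w_j^2L^{2p-3}/t.$$
This also holds when $\ell_j=-1$, because then $r_j^2\le w_j^2/t$. The same bound applies to $G_j$. The summands are independent and centered, so truncating all of them costs at most
$$CL^{p-3/2}\Big(\sum_jw_j^2/t\Big)^{1/2}.\tag{4}$$

*One replacement.* Fix $j$ with $\ell_j\ge0$ and drop the index. On the range of $Q_{\le\ell}$, let
$$x=(t\Lambda)^{-1/2}Q_{\le\ell}\,rU,$$
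with covariance $V$. For $l\le\ell$ and an independent copy $x'$, put $K_l=\langle Q_{\le l}x,x'\rangle$. With $\eta=(4/B)^{d+1}$, condition (3) gives
$$|K_l|\le\frac{r^24^d2^l}{t}\kappa_l\le\eta\,\frac{w2^l}{t}\kappa_l\le\frac{\eta\,\kappa_l}{(l+1)^{p-2}}.$$
Choose $B$ so large that, for every $d$, we have $\eta\le c_0$ and $\eta^2C^{2d+1}\sup_la_l\le1/16$, with $C$ from Lemma A.2. That lemma then gives
$$\mathbb EK_l^2\le1/16,\qquad\mathbb E[K_l^4e^{|K_l|}]\lesssim(w2^l/t)^4a_l.$$
Let $Y=x+\mathcal N(0,I-V)$, and let $\mathrm{KL}_l$ be the relative entropy of $Q_{\le l}Y$ from the standard Gaussian. Applying Lemma A.3 to $Q_{\le l}x$, and using $\mathrm{KL}\le\chi^2$, gives
$$\mathrm{KL}_l\lesssim(w/t)^48^l(l+1)^{p-1}.$$

Talagrand's (1996) inequality states that $W^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ for a standard Gaussian law $\gamma$ on Euclidean space. Apply it successively to the conditional law of $Q_lY$ given the lower levels. Each new Gaussian block is standard conditionally on the past, so together the blocks form a standard Gaussian vector $\zeta$. By the chain rule for relative entropy, $\mathbb E|Q_l(Y-\zeta)|^2\le2\,\mathrm{KL}_l$ for every $l$. Hence, using (3),
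$$\mathbb E\|(t\Lambda)^{1/2}(Y-\zeta)\|^2\le2t\sum_{l\le\ell}4^{-l}\mathrm{KL}_l\lesssim\frac{w^42^\ell(\ell+1)^{p-1}}{t^3}\lesssim\frac{w^3L}{t^2}.$$
Add an independent copy of $rQ_{\le\ell}G_j+\sqrt t(I-Q_{\le\ell})Z$ to both $(t\Lambda)^{1/2}Y$ and $(t\Lambda)^{1/2}\zeta$. Comparing the Gaussian covariances shows that
$$W\big(\sqrt tZ+rQ_{\le\ell}U,\ \sqrt tZ+rQ_{\le\ell}G_j\big)\lesssim w^{3/2}L^{1/2}/t.$$

*Summation.* Replace the truncated trees one at a time. As $p\ge2$ and $w_j\ge1$, the total cost is at most $CL^{p-3/2}\sum_jw_j^2/t$. Adding (4) proves the lemma. ∎

### A.5 Proof of the upper bound in Theorem 1

Write $h_j=r_jU_j$ and condition on all the pairs $(D_j,r_j)$. For $b\ge0$, define
$$\mathcal J_b=\{j:D_j=d_0,\ 2^{-b-1}<r_j\le2^{-b}\},$$
and let $\mathcal J_{-1}$ contain the remaining indices. Unconditionally, $n_b=|\mathcal J_b|$ is $\mathrm{Bin}(T,\pi_b)$. For $b\ge0$, the density of $r$ near zero gives $\pi_b\asymp2^{-bM}$, where $M=2^{d_0}$.

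Let $F_b$ be the sum $\sum_jr_jU_j$ with $U_j$ replaced by $G_j$ in all groups of index at least $b$. Then $F_b=\sqrt Tg_T$ for large $b$, and $F_{-1}$ is conditionally Gaussian.

The sums $F_{b+1}$ and $F_b$ differ only in group $b$. Both contain the Gaussian from group $b+1$, whose covariance dominates $c4^{-b}n_{b+1}\Lambda$ by Lemma A.1. Multiply both sums by $2^b$ and apply Lemma A.4 with $t=cn_{b+1}$. Their conditional distance is at most
$$C2^{-b}(\log T)^{p-3/2}\Big(1+\frac{\sum_{j\in\mathcal J_b}w_j^2}{n_{b+1}+1}\Big),\qquad w_j=(1+4^br_j^2)B^{D_j+1}.\tag{5}$$

For $b\ge0$ the $w_j$ are bounded and $\pi_b\lesssim\pi_{b+1}$. For $b=-1$ they have finite moments of every order, and $\pi_0$ is a positive constant. Standard binomial moment bounds, with Minkowski's inequality for $b=-1$, therefore give
$$\mathbb E\Big(\sum_{j\in\mathcal J_b}w_j^2\Big)^4\lesssim(1+T\pi_{b+1})^4,\qquad\mathbb E(n_{b+1}+1)^{-4}\lesssim(1+T\pi_{b+1})^{-4}.$$
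By Cauchy–Schwarz, the bracket in (5) has a second moment bounded uniformly in $b$ and $T$. Summing over $b$ and removing the conditioning yields
$$W(g_T,T^{-1/2}F_{-1})\lesssim T^{-1/2}(\log T)^{p-3/2}.$$

Finally, put $\hat f_d=T^{-1}\sum_jr_j^2\mathbf 1\{D_j=d\}$, which has mean $f_d$ and variance at most $3f_d/T$. With independent $G^{(d)}\sim\mathcal N(0,\Sigma_d)$, realize $T^{-1/2}F_{-1}$ as $\sum_d\hat f_d^{1/2}G^{(d)}$ and $G$ as $\sum_df_d^{1/2}G^{(d)}$. Their mean squared distance is
$$\sum_d\mathbb E(\hat f_d^{1/2}-f_d^{1/2})^2\le\sum_d\min(2f_d,3/T)\lesssim\frac{\log T}{T}.$$
Since $2p-3\ge1$, this completes the proof. ∎

## Appendix B. Lower bound proofs

Let $\zeta_\ell$ be the sum of the level-$\ell$ wavelets with independent standard Gaussian coefficients. By Lemma A.1, we may write
$$G=c2^{-\ell}\zeta_\ell+G',\qquad G'\text{ independent of }\zeta_\ell.\tag{6}$$

### B.1 A counting lemma

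**Lemma B.1.** *Take a design $X$ as in Section 5, and let $\ell\to\infty$ with $N_\ell\le n^{3/4}$. Let $f$ be a random function, with $\zeta_\ell$ independent of $(f,X)$. There is $c_1>0$ such that, if $m\log n\le c_1N_\ell$, then with probability tending to one,*
$$\inf_{g\in\mathcal B_m}\|f+\zeta_\ell-g\|_n^2\ge c_1N_\ell.$$
*The same conclusion holds with $\mathcal B_m$ replaced by a linear space $\mathcal V$ of dimension at most $N_\ell/2$, provided $\zeta_\ell$ is independent of $(f,X,\mathcal V)$.*

*Proof.* Write $N=N_\ell$. The level-$\ell$ wavelets satisfy $\sum_\psi\psi(x)^2\lesssim N$, and their population Gram matrix dominates $\rho_-I$, where $\rho_-$ is the lower bound on the density.

The matrix Chernoff inequality (Tropp, 2012) concerns sums of independent positive semidefinite $N\times N$ matrices of norm at most $R$. If the expected sum has least eigenvalue $\mu$, then the sum has least eigenvalue at least $\mu/2$, except with probability $Ne^{-\mu/(8R)}$. So the empirical Gram matrix dominates $\rho_-I/2$, except with probability $Ne^{-cn/N}\to0$.

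Condition on such a design and on $f$. In $(\mathbb R^n,\|\cdot\|_n)$, the covariance of $\zeta_\ell$ then dominates $\rho_-/2$ times the projection onto an $N$-dimensional subspace $\mathcal U$.

Fix a subspace $\mathcal V$ of dimension at most $N/2$, and project onto $\mathcal U\cap\mathcal V^\perp$, which has dimension $N'\ge N/2$. The projection of $f+\zeta_\ell$ has density at most $(\pi\rho_-)^{-N'/2}$. A ball of squared radius $c_1N$ has volume at most $(4\pi ec_1)^{N'/2}$. For small $c_1$, it follows that
$$\mathbb P\Big(\inf_{g\in\mathcal V}\|f+\zeta_\ell-g\|_n^2<c_1N\Big)\le e^{-N}.$$
This proves the second assertion.

Boxes cut out at most $(n+1)^{2p}$ subsets of the design. So $\mathcal B_m$ restricts to a union of at most $(n+1)^{2pm}$ subspaces, each of dimension at most $m$. A union bound proves the first assertion, again for small $c_1$. ∎

### B.2 Proofs of Theorem 2, the lower bound in Theorem 1, and Proposition 1

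Take $n=m^2$ auxiliary uniform design points, and the least $\ell$ with $c_1N_\ell\ge m\log n$. Then $2^\ell\asymp m/(\log m)^{p-2}$, and $N_\ell\le n^{3/4}$ for large $m$. For any function $F$,
$$\inf_{g\in\mathcal B_m}\|F-g\|^2\ge\mathbb E_X\inf_{g\in\mathcal B_m}\|F-g\|_n^2 .$$
Let $f$, $\zeta_\ell$ and $X$ be independent. By Markov's inequality, with probability tending to one the event in Lemma B.1 has conditional probability at least $1/2$ given $(f,\zeta_\ell)$. Thus, with probability tending to one,
$$\inf_{g\in\mathcal B_m}\|f+\zeta_\ell-g\|^2\ge c_1N_\ell/2.\tag{7}$$
The set $\mathcal B_m$ is invariant under scaling. So (6) and (7) bound the squared distance from $G$ to $\mathcal B_m$ below by a multiple of $4^{-\ell}N_\ell\asymp m^{-1}(\log m)^{2p-3}$. This proves Theorem 2.

For $m=\lceil2T\,\mathbb E2^D\rceil$, Markov's inequality gives $\mathbb P(g_T\in\mathcal B_m)\ge1/2$. In every coupling with large $T$, this event and the event of Theorem 2 occur together with probability at least $1/4$. The lower bound in Theorem 1 follows.

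For a small constant $c$, the function $g_0=c2^{-\ell}N_\ell^{-1/2}\zeta_\ell$ lies in the unit ball of $S_1$ with probability tending to one. By (7) with $f=0$, its distance from $\mathcal B_m$ is, with probability tending to one, at least a multiple of $2^{-\ell}\asymp m^{-1}(\log m)^{p-2}$. Comparing this with $n^{-1/3}(\log n)^{(p-1)/3}$ gives Proposition 1. ∎

## Appendix C. Random tree features proofs

We prove Theorem 3. Write $\Delta=\hat\Sigma-\Sigma$ and $L=\log T$.

*Upper bound.* Take $\ell=\lceil\log_2T\rceil$. By (1), projecting both Gaussians by $Q_{\le\ell}$ costs $O(L^{p-1}/T)$ in mean square. In finite dimensions (Bhatia et al., 2019),
$$W^2\big(\mathcal N(0,A),\mathcal N(0,A')\big)=\sup_{M\succ0}\big\{\operatorname{tr}A(I-M)+\operatorname{tr}A'(I-M^{-1})\big\}.$$
For $H=2(I-M)(I+M)^{-1}$, checking eigenvalues gives
$$I-M\preceq H,\qquad I-M^{-1}\preceq-H-H^2/4.$$
Since $\Sigma\succeq c'\Lambda$, the squared distance between the projected laws is at most
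$$\sup_{H=H^\top}\Big\{\operatorname{tr}(H\Delta)-\frac{c'}4\operatorname{tr}(\Lambda H^2)\Big\}\lesssim\sum_{l,l'\le\ell}4^{\min(l,l')}\|Q_l\Delta Q_{l'}\|_{HS}^2 .$$
Here $H$ acts on the range of $Q_{\le\ell}$, and we maximized entry by entry in the wavelet basis. Positivity of $\Sigma_\omega$ and (1) give
$$\mathbb E\|Q_l\Delta Q_{l'}\|_{HS}^2\le T^{-1}\mathbb E\big[\operatorname{tr}(Q_l\Sigma_\omega)\operatorname{tr}(Q_{l'}\Sigma_\omega)\big]\lesssim a_la_{l'}/T.$$
The expected sum is therefore at most $CT^{-1}L^{2p-2}\sum_{l,l'\le\ell}2^{-|l-l'|}\lesssim L^{2p-1}/T$.

*Lower bound.* Now take $\ell=\lfloor\frac18\log_2T\rfloor$, and define
$$\Delta_l=Q_l\Delta Q_l,\qquad H=\sum_{l\le\ell}4^l\Delta_l,\qquad A_l=Q_l\Sigma_\omega Q_l,\qquad\bar A_l=\mathbb EA_l .$$
Given the structures, any coupling of $F\sim\mathcal N(0,\hat\Sigma)$ with $G$ satisfies $\operatorname{tr}(H\Delta)=\mathbb E\langle H(F+G),F-G\rangle$. Two applications of Cauchy–Schwarz give
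$$\big(\mathbb E\operatorname{tr}H\Delta\big)^2\le\mathbb E\hat W_T^2\cdot\mathbb E\big[4\operatorname{tr}H^2\Sigma+2\operatorname{tr}H^2\Delta\big].\tag{8}$$

With an independent structure $\omega'$, Lemma A.2 yields
$$\mathbb E\big[2^D\operatorname{tr}(A_l\bar A_l)\big]=\mathbb E\Big[2^D\sum_{R\in\omega,\,R'\in\omega'}\langle Q_l\mathbf 1_R,\mathbf 1_{R'}\rangle^2\Big]\lesssim4^{-l}a_l.\tag{9}$$
In particular, $\|\bar A_l\|_{HS}^2\lesssim4^{-l}a_l$.

On $\{D=d_0\}$ the rank of $A_l$ is at most $2^{d_0}$. So Jensen's inequality and Lemma A.1 give $\mathbb E\|A_l\|_{HS}^2\gtrsim(\operatorname{tr}Q_l\Sigma_{d_0})^2\gtrsim a_l^2$. For large $T$, it follows that
$$\mathbb E\operatorname{tr}H\Delta=\frac1T\sum_{l\le\ell}4^l\big(\mathbb E\|A_l\|_{HS}^2-\|\bar A_l\|_{HS}^2\big)\gtrsim\frac{L^{2p-1}}T.$$

Next, $\mathbb E\Delta_l^2\preceq T^{-1}\mathbb EA_l^2$, and $A_l^2\preceq C2^Da_lA_l$ by (1). Using (9),
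$$\mathbb E\operatorname{tr}H^2\Sigma=\sum_{l\le\ell}16^l\,\mathbb E\operatorname{tr}(\Delta_l^2\bar A_l)\lesssim\frac1T\sum_{l\le\ell}4^la_l^2\lesssim\frac{L^{2p-1}}T.$$
Finally, $\Delta$ is an average of independent centered operators of Hilbert–Schmidt norm at most two, so $\mathbb E\|\Delta\|_{HS}^4\lesssim T^{-2}$. As $16^\ell\le\sqrt T$,
$$\mathbb E|\operatorname{tr}H^2\Delta|\le16^\ell\,\mathbb E\|\Delta\|_{HS}^3\lesssim1/T.$$
Substituting these three estimates in (8) gives $\mathbb E\hat W_T^2\gtrsim L^{2p-1}/T$.

*Fixed spaces.* Let $P$ project onto a space of dimension $m$, and take the least $\ell$ with $N_\ell\ge2m$. By Lemma A.1,
$$\mathbb E\|(I-P)G\|^2\ge c'4^{-\ell}(N_\ell-m)\gtrsim m^{-1}(\log m)^{2p-2}.\qquad∎$$

## Appendix D. Regression proofs

We prove Theorem 4. Throughout, $2^\ell\asymp\sqrt n$, so that $a_\ell\asymp N_\ell/n\asymp\varepsilon_n^2$.

*Part 1.* Reveal $G'$ in (6), which can only lower the Bayes risk. On the design event from the proof of Lemma B.1, the remaining signal in Euclidean $\mathbb R^n$ has $N_\ell$ independent Gaussian coordinates, each with variance at least $cn4^{-\ell}\asymp1$. They are observed with unit noise, so each has posterior variance bounded below. The Bayes risk is thus at least a multiple of $N_\ell/n$.

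*Parts 3 and 4.* Suppose the risk is at most $A\varepsilon_n^2$. Choose $2^\ell$ within a factor two of $\delta\sqrt n$, where $\delta$ is a small constant depending on $A$. If $m_n\log n\le c_1N_\ell$, then (6) and Lemma B.1 give a risk of at least $ca_\ell\ge c''\varepsilon_n^2/\delta$, a contradiction. Hence $m_n\gtrsim N_\ell/\log n$, which is part 3. For features chosen without the responses, the second assertion of the lemma gives $m_n>N_\ell/2$, which is part 4.

*Part 2.* Let $\Pi_T$ be the BART prior, and define
$$\mathcal E(g)=\frac n2\|g-g_0\|_n^2-\sum_i\epsilon_i(g-g_0)(X_i).$$
The posterior is proportional to $e^{-\mathcal E}\Pi_T$, so it minimizes $\nu\mapsto\int\mathcal E\,d\nu+\mathrm{KL}(\nu\|\Pi_T)$. We construct a competitor $\nu$.

Couple $g_T$ optimally with $g_0$, independently of the design and errors. Theorem 1 and the choice of $T_n$ give $\mathbb E\|g_T-g_0\|^2\lesssim\varepsilon_n^2$. Let
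$$g^*=Q_{\le\ell}g_0+n^{-1/2}\xi,$$
where $\xi$ is an independent standard Gaussian on the range of $Q_{\le\ell}$. By (1), $\mathbb E\|g^*-g_0\|^2\lesssim\varepsilon_n^2$.

Take $\nu$ to be the conditional law of $g_T$ given $g^*$. Then
$$\mathbb E\int\|g-g_0\|^2d\nu\le2\mathbb E\|g_T-g^*\|^2+2\mathbb E\|g^*-g_0\|^2\lesssim\varepsilon_n^2.$$
The pair $(\nu,g_0)$ is independent of the design and errors, and the design density is bounded. Hence $\mathbb E\int\mathcal E\,d\nu\lesssim n\varepsilon_n^2$.

The expected relative entropy of $\nu$ is a mutual information. Data processing, Hadamard's inequality and Jensen's inequality give
$$\mathbb E\,\mathrm{KL}(\nu\|\Pi_T)=I(g_T;g^*)\le I(g_0;g^*)\le\frac12\sum_{l\le\ell}N_l\log\Big(1+\frac{n\operatorname{tr}(Q_l\Sigma)}{N_l}\Big).$$
By (1), this is at most $C\sum_{l\le\ell}N_l(\ell-l+1)\lesssim n\varepsilon_n^2$. Since relative entropy is nonnegative, the variational property yields $\mathbb E\,\mathcal E(\tilde g)\lesssim n\varepsilon_n^2$.

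Bounded depth ensures that $\tilde g\in\mathcal B_m$ with $m\lesssim T_n$. On the design, $\tilde g-g_0$ therefore lies in one of at most $(n+1)^{2pm}$ subspaces of dimension at most $m+1$, none of which depends on the errors. Let $\Gamma$ be the largest Euclidean norm of the projection of $\epsilon$ onto one of them. The chi-square moment generating function gives
$$\mathbb E\Gamma^2\lesssim m\log n\lesssim n\varepsilon_n^2.$$
Finally,
$$\mathcal E(\tilde g)\ge\frac n2\|\tilde g-g_0\|_n^2-\Gamma\sqrt n\,\|\tilde g-g_0\|_n\ge\frac n4\|\tilde g-g_0\|_n^2-\Gamma^2 .$$
Taking expectations gives $\mathbb E\|\tilde g-g_0\|_n^2\lesssim\varepsilon_n^2$. ∎
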